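\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ppos}{\mathcal{P}\mathit{pos}}
\newcommand{\npos}{\mathcal{N}\mathit{pos}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\pair}[1]{\langle #1 \rangle}
\newcommand{\strnim}{\textsc{StrNim}}
\newcommand{\nim}{\textsc{Nim}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\tc}{\mathtt{c}}
\newcommand{\N}{\mathbb{N}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\textbf{StrNim: a short proof of periodicity for the positions $\ta^i\tb^j\ta^k$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \strnim{}, two players take turns deleting a block of equal characters from a string.
Mizuno, Yoshinaka and Shinohara proved that, for each fixed $j \ge 1$, the $\mathcal{P}$-positions $\ta^i\tb^j\ta^k$ are eventually periodic along the diagonal.
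We give a short, self-contained proof that compares two paddings of the same string.
It also applies when $\tb^j$ is replaced by any non-empty string that neither begins nor ends with $\ta$.
In addition, we shorten their proof that the $\mathcal{P}$-positions over three characters do not form a context-free language.
\end{abstract}

\section{Introduction}

\nim{} is played on heaps of tokens, and Bouton~\cite{bouton} showed how to read off the winner from the binary expansions of the heap sizes.
Mizuno, Yoshinaka and Shinohara~\cite{mys} introduced a variant, \strnim{}, in which the heaps are the runs of a string.
Deleting a run may join its two neighbours, as in $\mathtt{aa\underline{bb}a} \to \mathtt{aaa}$.
Because of this, Bouton's rule already fails for the strings $\ta^i\tb^j\ta^k$.
Abuku et al.~\cite{afks} met these positions independently in the game \textsc{Goishi Hiroi}, related them to mis\`ere \nim{}, and solved the cases $j \le 4$.

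Our subject is the periodicity theorem of~\cite{mys}: for every fixed $j \ge 1$, the pairs $\pair{i,k}$ for which the second player wins $\ta^i\tb^j\ta^k$ eventually repeat under a diagonal shift.
The original proof shows that $i$ and $j$ determine a unique such $k$, and writes it as the minimum excluded value (mex) of two sets, restricted to a sliding window.
It then uses induction on $j$, combines the earlier periods, finds a repeated window, and propagates the repetition step by step.
Related periodicity theorems are due to Dress, Flammenkamp and Pink~\cite{dfp} for a class containing Wythoff's game, to Byrnes~\cite{byrnes} for poset games, and to Abrams and Cowen-Morton~\cite{acm} for \nim{}-like arrays.
The closest in method is Landman's proof for Wythoff's game~\cite{landman}, which constructs a finite-state machine that computes the values along a row.

We keep two ideas from this work: a bound on the distance from the diagonal, and the pigeonhole principle.
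The rest is replaced by one observation.
Pad a string with $r$ copies of $\ta$ on each side, and record when a player can win by cutting into the padding.
This record determines the outcomes of all the padded strings at once.
Hence we need no function giving $k$, no mex recurrence, no window or machine to update, and no induction on $j$.
We also give a short proof of the non-context-freeness theorem of~\cite{mys}.

\section{Preliminary}

Let $\N = \{0,1,2,\dots\}$, and let $\Sigma$ be a finite alphabet containing $\ta,\tb,\tc$.
We write $|s|$ for the length of a string $s \in \Sigma^*$ and $s^R$ for its reverse.
A \emph{run} of $s$ is a maximal non-empty block of consecutive equal characters.

For $T \subseteq \N \times \N$, put $T + p\N = \{\pair{i+hp,k+hp} \mid \pair{i,k} \in T,\ h \in \N\}$.
As in~\cite{mys}, we call $T$ \emph{periodic}, with \emph{period} $p \ge 1$, if $T = T_1 \cup (T_2 + p\N)$ for some finite sets $T_1,T_2 \subseteq T$.

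\section{The Rule of StrNim}

\begin{definition}[\strnim{}~\cite{mys}]
Two players move alternately on a string.
A move deletes one or more consecutive equal characters.
A player who faces the empty string loses.
\end{definition}

The strings reachable from $s$ in one move are its \emph{options}, and they form the set $\nxt(s)$.
For example, $\nxt(\mathtt{abba}) = \{\mathtt{bba},\mathtt{aba},\mathtt{aa},\mathtt{abb}\}$.
An option is determined by a run and the number of characters deleted from it, so $|\nxt(s)| \le |s|$.

Let $\npos$ be the set of $\mathcal{N}$-positions, where the player to move wins, and let $\ppos$ be the set of the remaining strings, the $\mathcal{P}$-positions.
Thus $s \in \npos$ iff some option of $s$ is in $\ppos$.
Since the rule is symmetric, $s$ and $s^R$ have the same outcome.

\section{Results}

We begin with the bound on the distance from the diagonal.
It comes from the counting argument of~\cite[Theorem~1]{mys}, which we give in full in the form we need.

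\begin{lemma}\label{lem:band}
Let $v$ be a non-empty string that neither begins nor ends with $\ta$.
If $\ta^i v \ta^k \in \ppos$, then $|i-k| \le |v|$.
\end{lemma}

\begin{proof}
Put $s = \ta^i v$.
The strings $s\ta^l$ with $0 \le l < k$ are options of $s\ta^k$, so they are all in $\npos$.
A winning move from $s\ta^l$ must therefore be made inside $s$, and it gives $s_l\ta^l \in \ppos$ for some $s_l \in \nxt(s)$.
The $k$ strings $s_l$ are distinct, since no $\mathcal{P}$-position is an option of another.
Hence $k \le |\nxt(s)| \le i+|v|$.
Reversal gives $i \le k+|v|$.
\end{proof}

\subsection{The form of $\ta^i\tb^j\ta^k$}

Let $L(j) = \{\pair{i,k} \mid \ta^i\tb^j\ta^k \in \ppos,\ i \le k\}$.
The following is \cite[Theorem~3]{mys}, with a bound on the period added.

\begin{theorem}\label{thm:main}
The set $L(j)$ is periodic for every $j \ge 1$, with a period of at most $2^{j(j+1)/2}$.
\end{theorem}

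\begin{proof}
For $r \ge 1$, let
\[
S_r = \{\pair{x,t} \in \N \times \{1,\dots,j\} \mid \ta^{r+x}\tb^t\ta^k \in \ppos \text{ for some } k < r\}.
\]
By Lemma~\ref{lem:band}, every $\pair{x,t} \in S_r$ satisfies $0 \le x < t \le j$.
There are $j(j+1)/2$ such pairs, so $S_m = S_n$ for some $1 \le m < n \le 2^{j(j+1)/2}+1$.
We claim that
\begin{equation}\label{eq:pad}
\ta^m u \ta^m \in \ppos \iff \ta^n u \ta^n \in \ppos
\end{equation}
for all $u = \ta^x\tb^t\ta^y$ with $x,y \in \N$ and $0 \le t \le j$.

We use induction on $|u|$.
If $t = 0$, both strings can be erased in one move, so both are in $\npos$.
If $t \ge 1$, the options of $\ta^r u \ta^r$ are exactly
\[
\ta^{r+x}\tb^t\ta^k \ \ (k<r), \qquad
\ta^k\tb^t\ta^{r+y} \ \ (k<r), \qquad
\ta^r u' \ta^r \ \ (u' \in \nxt(u)).
\]
The first family contains a $\mathcal{P}$-position iff $\pair{x,t} \in S_r$.
By reversal, the second does iff $\pair{y,t} \in S_r$.
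These two conditions are the same for $r=m$ and $r=n$, because $S_m = S_n$.
The outcomes in the third family are the same for $r=m$ and $r=n$ by the induction hypothesis.
This proves~\eqref{eq:pad}.

Put $p = n-m$.
For $t=j$, \eqref{eq:pad} says that $\pair{i,k} \in L(j)$ iff $\pair{i+p,k+p} \in L(j)$, whenever $m \le i \le k$.
Hence $L(j) = T_1 \cup (T_2 + p\N)$, where $T_1$ and $T_2$ consist of the pairs $\pair{i,k} \in L(j)$ with $i < m$ and with $m \le i < n$, respectively.
Both sets are finite by Lemma~\ref{lem:band}.
\end{proof}

For example, for $j=2$ we have
\[
S_1 = \{\pair{0,1},\pair{1,2}\}, \quad
S_2 = \{\pair{0,2}\}, \quad
S_3 = \emptyset, \quad
S_4 = \{\pair{0,2}\}.
\]
Taking $m=2$ and $n=4$ gives $L(2) = \{\pair{0,2},\pair{1,1}\} \cup (\{\pair{3,4}\} + 2\N)$, in agreement with~\cite[Theorem~4]{mys}.

\subsection{The form of $\ta^i w \ta^k$}

The same argument works when the middle part has several runs.

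\begin{theorem}\label{thm:general}
Let $w$ be a non-empty string that neither begins nor ends with $\ta$.
Then $T = \{\pair{i,k} \mid \ta^i w \ta^k \in \ppos\}$ is periodic.
\end{theorem}

\begin{proof}
Let $V$ be the finite set of non-empty strings of length at most $|w|$ that neither begin nor end with $\ta$.
The set $U = \ta^* \cup \ta^* V \ta^*$ is closed under moves.
For $r \ge 1$, now let
\[
S_r = \{\pair{x,v} \in \N \times V \mid \ta^{r+x} v \ta^k \in \ppos \text{ for some } k<r\}.
\]
Lemma~\ref{lem:band} gives $x < |v|$ for these pairs, so $S_m = S_n$ for some $1 \le m < n$.

If $u \in \ta^*$, then $\ta^r u \ta^r \in \npos$.
If $u = \ta^x v \ta^y$ with $v \in V$, the options of $\ta^r u \ta^r$ form three families as before.
So $\ta^r u \ta^r \in \npos$ iff $\pair{x,v} \in S_r$, or $\pair{y,v^R} \in S_r$, or $\ta^r u' \ta^r \in \ppos$ for some $u' \in \nxt(u)$.
By induction on $|u|$, \eqref{eq:pad} holds for all $u \in U$.
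Hence $T = T_1 \cup (T_2 + (n-m)\N)$, where $T_1$ and $T_2$ consist of the pairs $\pair{i,k} \in T$ with $\min\{i,k\} < m$ and with $m \le \min\{i,k\} < n$, respectively.
Both sets are finite by Lemma~\ref{lem:band}.
\end{proof}

\subsection{Non-context-freeness}

We finally reprove \cite[Theorem~2]{mys}.
Like the original proof, ours uses three classical facts.
A \nim{} position $(i,j,k)$ is a $\mathcal{P}$-position iff $k = i \oplus j$, where $\oplus$ is the bitwise exclusive or~\cite{bouton}.
The intersection of a context-free language with a regular one is context-free~\cite{hu}.
By the pumping lemma~\cite{hu}, each context-free language $K$ has a constant $q$ such that every string in $K$ of length at least $q$ factors as $xuyvz$ with $1 \le |uv| \le q$ and $xu^2yv^2z \in K$.
A different choice of the string to be pumped removes the case analysis of~\cite{mys}.

\begin{theorem}
The language $\ppos \cap \{\ta,\tb,\tc\}^*$ is not context-free.
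\end{theorem}

\begin{proof}
Otherwise $K = \ppos \cap \ta^*\tb^*\tc^*$ is context-free; let $q$ be its pumping constant.
Runs never merge in $\ta^*\tb^*\tc^*$, so the game there is \nim{} and $K = \{\ta^i\tb^j\tc^k \mid k = i \oplus j\}$.
Take a power of two $M > q$, and pump $\ta^{M-1}\tb^{M}\tc^{2M-1} \in K$ once.
We obtain a longer string $\ta^i\tb^j\tc^k \in K$ with $i,j < 2M$ and $k \ge 2M-1$.
Since $k = i \oplus j < 2M$, we have $k = 2M-1$.
The binary digits of $i$ and $j$ are thus complementary, so $i+j = 2M-1$.
The length is then still $4M-2$, a contradiction.
\end{proof}

\section{Conclusion}

We derived the periodicity theorem of Mizuno, Yoshinaka and Shinohara from a counting bound and one induction on the length of a string, which compares two paddings with the same record of winning moves.
The argument also covers $\ta^i w \ta^k$ for any fixed non-empty $w$ that neither begins nor ends with $\ta$.
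It does not give a formula for the least period.

\end{document}
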